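\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.33in]{geometry}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter
\title{Leading Constants For The Routing Number Of A Pyramid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Leading Constants For The Routing Number Of A Pyramid}
\institute{}
\maketitle

\begin{abstract}
This note concerns the pyramid graph in the \textit{routing via matching} model, where pebbles are permuted by swapping them along one matching per step. Banerjee and Richards proved that the $d$-dimensional pyramid on $N$ vertices has routing number $O(dN^{1/d})$. For $d=1$ we replace their bound $O(N)$ by the asymptotically exact value $(1+o(1))N/\log_2N$. For each fixed $d\ge2$, as the side $L$ of the base grows, we place the routing number between $(\alpha_d-o(1))L$ and $(\beta_d+o(1))L$. The constants are explicit, and $\beta_d/\alpha_d\to2$ as $d\to\infty$. For the usual pyramid over a square mesh they are $\alpha_2=0.705\ldots$ and $\beta_2=11/3-\sqrt5=1.430\ldots$. Thus a large pyramid of this kind routes every permutation in fewer steps than the diameter of its base.

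\keywords{Routing Via Matchings, Pyramids, Multi-grids, Scheduling}
\end{abstract}

\section{Bounds On The Routing Number Of A Pyramid}

In the model of Alon, Chung and Graham \cite{acg}, every vertex $v$ of a connected graph $G$ holds a pebble with destination $\pi(v)$, where $\pi$ is a permutation. A step consists of choosing a matching and exchanging the two pebbles on each of its edges. The least number of steps that delivers all pebbles is the \textit{routing time} $rt(G,\pi)$, and the \textit{routing number} is $rt(G)=\max_\pi rt(G,\pi)$. Bounds are known for trees, cycles, hypercubes, expanders and convex pieces of grids \cite{acg,zhang,lly,nenadov,alpert}. Banerjee and Richards \cite{br} proved the bound $O(dN^{1/d})$ for pyramids, and with Shinkar \cite{brs} they extended it to sorting networks. We know of no better bound for pyramids in this model. On the pyramid computer, where a node can store several items, one-dimensional sorting in time of order $N/\log N$ goes back, to our knowledge, to Stout \cite{stout}. Here we study the leading constant of the routing number.

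The pyramid $\triangle_{m,d}$ has levels $l=0,\dots,m-1$. Level $l$ is the mesh on $\{0,\dots,2^l-1\}^d$, and its vertex $a$ is joined to its children $2a+e$, $e\in\{0,1\}^d$, on level $l+1$. Keeping only the edges to children with $e=0$, together with all mesh edges, gives the \textit{multi-grid} $\triangle'_{m,d}$. Both graphs have $N=(2^{md}-1)/(2^d-1)$ vertices and a base of side $L=2^{m-1}$. The \textit{height} of level $l$ is $k=m-1-l$. Logarithms are to base 2.

\begin{theorem}\label{thm:one}
As $m\to\infty$, both $rt(\triangle_{m,1})$ and $rt(\triangle'_{m,1})$ equal
\[
\frac{N}{\log N}\left(1+O\!\left(\frac{\log\log N}{\log N}\right)\right).
\]
\end{theorem}

For $d\ge2$ put $\eps=1/(2^d-2)$ and $c_d=\max(1,d-2)$. Let $S_j$ be a sum of $j$ independent uniform variables on $[0,1]$, and let $g_j(t)=\E(S_j-t)_+$, where $x_+=\max(x,0)$. Define $\alpha_d,\theta_d>0$ and $\beta_d$ by
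\[
g_d(\alpha_d)=c_d\,\eps\,\alpha_d,\qquad
g_{d-1}(\theta_d)=\eps\,\theta_d,\qquad
\beta_d=2\theta_d+\frac1{1+\eps}.
\]
Each of the first two equations has a unique positive root, since $g_j$ is continuous, non-increasing and positive at $0$.

\begin{theorem}\label{thm:two}
For every fixed $d\ge2$, as $m\to\infty$,
\[
(\alpha_d-o(1))L\le rt(\triangle_{m,d})\le rt(\triangle'_{m,d})\le(\beta_d+o(1))L .
\]
Moreover, $rt(\triangle_{m,d})\ge dN^{1/d}/4$ for all $m,d\ge2$.
\end{theorem}

The first values of the constants are as follows.
\[
\begin{array}{c|c|c|c}
\ d\ &\alpha_d&\theta_d&\beta_d\\ \hline
2&\ 0.705\ldots\ &\ (3-\sqrt5)/2\ &\ 11/3-\sqrt5=1.430\ldots\\
3&1.43\ldots&1&20/7=2.857\ldots\\
4&1.92\ldots&1.69\ldots&4.31\ldots
\end{array}
\]
For comparison, the product theorem of \cite{acg} routes the base mesh alone in $(2d-1)L$ steps. Since $\theta_d<d-1$, we have $\beta_d<2d-1$ for every $d\ge2$. For $d=2,3$ we even have $\beta_d<d$, whereas the base mesh has diameter $d(L-1)$.

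For large $d$, let $I(x)=\sup_s\bigl(sx-\ln\frac{e^s-1}{s}\bigr)$. Cram\'er's theorem gives $g_j(xd)=e^{-dI(x)+o(d)}$ for fixed $x\in(1/2,1)$ and $j\in\{d-1,d\}$. Both $\eps$ and $c_d\eps$ are $2^{-d+o(d)}$. Hence $\alpha_d/d\to\xi$ and $\beta_d/d\to2\xi$, where $\xi=0.815\ldots$ is the root of $I(\xi)=\ln2$ in $(1/2,1)$. A gap therefore remains for $d\ge2$: we do not determine the exact constant, nor do we prove that $rt(\triangle_{m,d})/L$ converges.

The scheme of \cite{br} sends each pebble to its destination level and then lets the levels work separately. The small levels finish early and wait for the base. We keep them busy with the pebbles of other levels, treating a level of height $k$ as a machine of speed $2^k$.

\section{Routing On A One-Dimensional Pyramid}

We begin with tools that serve in every dimension. We use three known results.
\begin{enumerate}
\item[(F1)] A path on $q$ vertices has routing number at most $q$, and a connected graph on $q$ vertices has routing number at most $3q$ \cite{acg}.
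\item[(F2)] $rt(\triangle'_{m,d})=O(dN^{1/d})$, which is $O(2^m)$ for fixed $d$. This is established in the proof of the theorem in \cite{br}; see also \cite[Lemma 6.5]{brs}.
\item[(F3)] An $r$-regular bipartite multigraph is a union of $r$ disjoint perfect matchings (K\"onig).
\end{enumerate}
We also use the following \textit{ordering rule}. Suppose that a list of swaps is assigned times so that, at each vertex, the times strictly increase along the list. Then simultaneous swaps form a matching, and the resulting routing has the same effect as the list.

The first lemma uses pipelining, as in \cite[Lemma 4.2]{brs} and \cite[Lemma 3.3]{br2}. It matters for us that all other pebbles are returned to their places.

\begin{lemma}\label{lem:few}
Let $G$ have radius at most $D$. A permutation that moves only $k$ pebbles can be routed on $G$ in at most $7k+2D$ steps.
\end{lemma}
\begin{proof}
Take a rooted spanning tree of depth at most $D$. Let the $k$ pebbles be at $v_1,\dots,v_k$, with depths $D_1\le\dots\le D_k$. For $i=1,\dots,k$ in turn, swap pebble $i$ upward to $f_i$, the highest vertex on the path from $v_i$ to the root that is not among $f_1,\dots,f_{i-1}$. By the order of the depths, no earlier pebble visits $v_i$, so $f_i$ exists. Each set $\{f_1,\dots,f_i\}$ is a subtree containing the root. In particular pebble $i$ does not disturb the earlier pebbles.

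Now let pebble $i$ make its moves in steps $2i-1,2i,\dots$. Its swaps involve a vertex of depth $\delta$ only in steps $2i-2+D_i-\delta$ and $2i-1+D_i-\delta$. So the ordering rule applies, and the pebbles are gathered within $2k+D$ steps. Use (F1) on the subtree $\{f_1,\dots,f_k\}$ to send the pebble at $f_i$ to $f_j$ whenever $\pi(v_i)=v_j$. Then run the gathering steps backward. \qed
\end{proof}

Fix a level $b$ and put $n=2^b$. A \textit{cell} consists of a vertex of level $b$ and all its descendants in the pyramid. The cells are indexed by the vertices of the mesh $Q$ on $\{0,\dots,n-1\}^d$. In the multi-grid each cell induces a copy of $\triangle'_{m-b,d}$. The multi-grid and its cells have radius at most $(d+1)m$, since we can climb one level after making every coordinate even.

A \textit{transversal} is a set of pebbles with exactly one member in each cell and exactly one member destined for each cell. By (F3), a set of pebbles with $M$ members in each cell and $M$ members destined for each cell splits into $M$ transversals. Decompositions of this kind are used in \cite{acg,br2}.

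\begin{proof}[of Theorem \ref{thm:one}]
For the lower bound we use the cut argument of \cite{acg}. Consider the subtree of $\triangle_{m,1}$ rooted at the left child of the apex. Let $C$ consist of its rightmost vertex on each level, and let $A$ be the rest of it. Then $|C|=m-1$, $|A|=2^{m-1}-m$, and $C$ separates $A$ from all other vertices. To exchange $A$ with its mirror image, $2|A|$ pebbles must enter $C$, and at most $|C|$ can do so in one step. Hence
\[
rt(\triangle'_{m,1})\ge rt(\triangle_{m,1})\ge\frac{2^m-2m}{m-1}.
\]

For the upper bound we route on $\triangle'_{m,1}$ with $m$ large. Take $b=\lceil2\log m\rceil$, so there are $n\ge m^2$ cells. Call the levels $b,\dots,m-b-1$ \textit{lanes}; there are $\Lambda=m-2b$ of them. Lane $l$ is a path with $2^{l-b}$ vertices in each cell. Call the union of the last $b$ levels the \textit{store}.

Fewer than $2^{m-b}$ vertices lie outside the store. So the pebbles destined for them can be delivered by a permutation that moves at most $2^{m-b+1}$ pebbles. By Lemma \ref{lem:few} this takes $O(N/m^2)$ steps. It remains to route a permutation of the store, whose pebbles split into at most $N/n$ transversals.

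Let $T$ be the least multiple of $2^{m-b}$ with $T\ge N/\Lambda$. Give lane $l$ a list of $T/2^l$ \textit{batches}, each consisting of at most $2^{l-b}$ transversals. This provides room for $\Lambda T/n\ge N/n$ transversals, so we can put each transversal in exactly one batch. Lane $l$ handles a batch of $q$ transversals as follows.
\begin{enumerate}
\item In each cell, exchange the $q$ pebbles of the batch with the pebbles on $q$ chosen vertices of the lane.
\item Permute the pebbles on the chosen vertices so that each reaches its destination cell, and fix the rest of the lane. By (F1) this takes $2^l$ steps within the lane.
\item Repeat the exchange of item 1 on the same pairs of vertices.
\end{enumerate}
Afterward the lane has its own pebbles back in place. The batch occupies the same set of store vertices as before, with each of its pebbles in the correct cell. Different batches use disjoint sets of store vertices.

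The lanes are disjoint, so they perform item 2 in parallel, for $T$ steps in all. Whenever lane $l$ needs item 1 or item 3, we suspend all lanes and apply Lemma \ref{lem:few} in all cells at once. This takes $O(2^{l-b}+m)$ steps. It restores every pebble not being exchanged, so the suspended routings can then resume. The total length of the interruptions is
\[
\sum_{l=b}^{m-b-1}\frac{T}{2^l}\,O(2^{l-b}+m)=O\!\left(\frac{mT}{n}\right)=O\!\left(\frac{N}{m^2}\right).
\]
Finally we route within the cells, in $O(N/n)$ steps by (F1). Altogether
\[
rt(\triangle'_{m,1})\le\frac{N}{m-2\lceil2\log m\rceil}+O\!\left(\frac N{m^2}\right).
\]
Since $m=\log(N+1)$, the two bounds prove the theorem. \qed
\end{proof}

\section{A Lower Bound In Higher Dimensions}

From now on $d\ge2$. Put $R=\sum_{k\ge0}2^{-dk}$, and let $V$ be the random variable with $\Pr(V=2^k)=2^{-dk}/R$ for $k\ge0$. It is the speed of the level containing a random vertex of a very large pyramid. Summing the geometric series gives
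\[
\E V=\frac{1-2^{-d}}{1-2^{1-d}}=1+\eps .
\]

\begin{proof}[of the lower bounds in Theorem \ref{thm:two}]
Place the vertex $a$ of height $k$ at the point $2^k(a_1+\frac12,\dots,a_d+\frac12)$ of $[0,L]^d$, and measure lengths in the $\ell_1$ norm. A mesh edge of height $k$ has length $2^k$. An edge between heights $k$ and $k+1$ has length $d2^{k-1}$. Give each vertex of height $k$ the weight $w=c_d(2^k-1)$. Then every edge $uv$, of length $\ell$ say, satisfies
\[
0\le2(\ell-1)\le w(u)+w(v).
\]
For mesh edges this holds because $c_d\ge1$. For the other edges the right inequality reads $d2^k-2\le c_d(3\cdot2^k-2)$, which follows from $d-2\le c_d$ and $d\le3c_d$. The total weight is at most
\[
c_dL^d\sum_{k\ge0}(2^k-1)2^{-dk}=c_d\eps RL^d.
\]

Let $\pi$ be the reflection of every level through the center of the cube, and let $T=rt(\triangle_{m,d},\pi)$. The pebble at a vertex $v$ placed at $x$ must travel at least $D(v)=\sum_i|L-2x_i|$. It makes at most $T$ moves, so the sum of $\ell-1$ over its moves is at least $(D(v)-T)_+$. A swap moves two pebbles, and the swaps of one step have disjoint endpoints. Summing over all pebbles therefore gives
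\begin{equation}\label{eq:low}
\sum_v(D(v)-T)_+\le T\,c_d\,\eps RL^d .
\end{equation}

Fix $d$, and let $m\to\infty$ along a sequence on which $T/L$ tends to its lower limit $t$. This limit is finite by (F2). For a uniformly random vertex $v$ of fixed height $k$, the variable $D(v)/L$ is bounded by $d$ and converges in distribution to $S_d$. Divide (\ref{eq:low}) by $L^{d+1}$ and keep only the heights below some $K$. In the limit we get $\sum_{k<K}2^{-dk}g_d(t)\le tc_d\eps R$. Letting $K\to\infty$ gives $g_d(t)\le c_d\eps t$, that is, $t\ge\alpha_d$.

For arbitrary $m,d\ge2$, keep only the base in (\ref{eq:low}). There $D(v)$ has mean $dL/2$. Since $c_d\eps R\le2/3$, we get $dL/2-T\le2T/3$, so $T\ge3dL/10$. As $N^{1/d}\le(4/3)^{1/2}L$, this is at least $dN^{1/d}/4$. \qed
\end{proof}

\section{An Upper Bound In Higher Dimensions}

In this section $d\ge2$ is fixed, constants in $O(\cdot)$ depend only on $d$, and we route on the multi-grid. We design routings on the small mesh $Q$ of cells and let the levels simulate them. One exchange of two adjacent blocks of $q$ pebbles on a path takes $2q-1$ steps. The next lemma saves this factor of two by overlapping consecutive exchanges.

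\begin{lemma}\label{lem:blocks}
Suppose that $\sigma$ can be routed on an $n$-vertex path in $s$ steps. Divide a path of $nq$ vertices into $n$ consecutive blocks of size $q$. Then the contents of the blocks can be permuted according to $\sigma$ in at most $(s+1)q$ steps.
\end{lemma}
\begin{proof}
If an edge occurs in two consecutive matchings of the routing, both occurrences can be deleted. So assume that this does not happen.

Number the edges within two adjacent blocks $-(q-1),\dots,q-1$ from left to right. To exchange the blocks, swap the $i$th pebble to the left of the middle with the $j$th pebble to its right on edge $j-i$ at time $i+j-1$, for $1\le i,j\le q$. Edge $e$ is used only at times from $|e|+1$ to $2q-1-|e|$.

Perform the exchanges of the $a$th matching with a delay of $(a-1)q$. We check the ordering rule. Exchanges from the same matching use disjoint blocks. Exchanges from matchings $a$ and $a'\ge a+2$ occupy disjoint time intervals, in the right order. Now consider exchanges from matchings $a$ and $a+1$ that share a block. Their middle edges are $q$ apart. So if edge $e$ of the first shares a vertex with edge $e'$ of the second, then $|e|+|e'|\ge q-1$. The first edge is not used after time $aq+q-1-|e|$. The second is not used before time $aq+|e'|+1$, which is strictly later. All exchanges end by time $(s+1)q-1$. \qed
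\end{proof}

\subsection{The Levels As Machines}

We use an integer $K\ge1$, an integer $r>2^K$, the side $n=2^b\ge2$ of $Q$, and a power of two
\[
W\ge2^{dK}\,n^{d-1}\,(n^d)!\,.
\]
They will be chosen in this order, independently of $m$. The base of a cell has side $h=L/n$, and we take $m$ so large that $h\ge W$. A permutation is \textit{local} if it keeps each pebble in its cell and fixes the levels $0,\dots,b-1$. By (F2), a local permutation takes $O(h)$ steps. Put
\[
u=h^d/W,\qquad J_k=W2^{-dk}\quad(0\le k<K),\qquad J=\sum_{k<K}J_k .
\]
A cell has exactly $J_ku$ vertices of height $k<K$, and $J$ is a multiple of $n^{d-1}$.

A \textit{bundle} is a set of pebbles with exactly $u$ members in each cell. A \textit{job} is a sequence of matchings of $Q$ that splits into at most $d$ consecutive runs, each using edges parallel to a single axis. Its \textit{length} is the number of matchings. It \textit{avoids} an axis if it uses no edge parallel to that axis. A job effects a permutation $\sigma$ of $Q$. To \textit{execute} it on a bundle is to move the bundle's pebbles in cell $x$ to cell $\sigma(x)$, for every $x$.

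Condition (\ref{eq:maj}) below is a form of the classical criterion for preemptive scheduling on machines of different speeds \cite{hls}. Each reassignment costs us a local permutation, so we need a schedule with few rounds.

\begin{lemma}\label{lem:sched}
Let $J$ disjoint bundles be given jobs of lengths $np_1,\dots,np_J$, all avoiding the same axis. Suppose that $t>0$ satisfies
\begin{equation}\label{eq:maj}
\sum_{j=1}^J(p_j-\lambda)_+\le\sum_{k<K}J_k\,(2^kt-\lambda)_+\qquad\text{for all }\lambda\ge0 .
\end{equation}
Then all the jobs can be executed in $tL/(1-2^K/r)+O(rh)$ steps. The other pebbles of the cells end in the cells where they began, and the levels $0,\dots,b-1$ are not touched.
\end{lemma}
\begin{proof}
A cell meets the level of height $k<K$ in a cube of side $h/2^k$. Cut this cube into $J_k$ equal slabs perpendicular to the avoided axis. Each slab has integer thickness $2^{(d-1)k}h/W$ and contains $u$ vertices. A \textit{machine} of height $k$ is the union of $n^d$ corresponding slabs, one from each cell. There are $J$ disjoint machines, and each can hold one bundle.

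In any direction other than the avoided one, a machine is a disjoint union of full lines of its level. Each such line lies over a line of $Q$ and consists of $n$ blocks of size $h/2^k$, one per cell. Apply Lemma \ref{lem:blocks} to each run. It shows that the machine executes any $s$ consecutive matchings of a job in at most $(s+d)h/2^k$ steps, using only its own vertices.

We use a standard fact on weak majorization \cite{moa}. If $p,v$ are non-negative vectors of the same length and $\sum_j(p_j-\lambda)_+\le\sum_j(v_j-\lambda)_+$ for all $\lambda\ge0$, then $p\le Xv$ coordinatewise for some doubly stochastic matrix $X$. Let $v$ have $J_k$ entries equal to $2^kt$ for each $k<K$, and add up the columns of $X$ that belong to the same $k$. We obtain $x_{jk}\ge0$ with
\[
\sum_kx_{jk}=1,\qquad\sum_jx_{jk}=J_k,\qquad p_j\le t\sum_k2^kx_{jk}.
\]
The matrix $(rx_{jk})$ has integer row and column sums. By the integrality of flows, its entries can be rounded up or down to integers $y_{jk}$ with the same row and column sums. Join bundle $j$ to machines of height $k$ by $y_{jk}$ edges, distributed so that every machine receives $r$ edges. By (F3) we obtain $r$ bijections between bundles and machines. Bundle $j$ is at height $k$ in exactly $y_{jk}$ of them.

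Put $t'=t/(1-2^K/r)$, and run one round for each bijection. A round begins with a local permutation that puts every bundle on its machine. Then each machine of height $k$ executes the next $\lceil2^kt'n/r\rceil$ matchings of its bundle's job, or as many as remain. The round takes at most $t'L/r+O(h)$ steps. Since $\sum_k2^kx_{jk}\ge1$, the number of matchings allotted to bundle $j$ over all rounds is at least
\[
\frac{t'n}{r}\sum_k2^ky_{jk}\ \ge\ t'n\Bigl(\sum_k2^kx_{jk}-\frac{2^K}{r}\Bigr)\ \ge\ tn\sum_k2^kx_{jk}\ \ge\ np_j .
\]
So every job is completed. \qed
\end{proof}

The next lemma is the limiting form of (\ref{eq:maj}) for the two distributions of job lengths that we shall meet.

\begin{lemma}\label{lem:compare}
Let $(P,\tau)$ be $(1,1/(1+\eps))$ or $(S_{d-1},\theta_d)$. Then $\E(P-\lambda)_+\le\E(\tau V-\lambda)_+$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
In the first case $\E(\tau V)=1$, and the claim is Jensen's inequality.

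In the second case write $g=g_{d-1}$, $\theta=\theta_d$ and $f(\lambda)=\E(\theta V-\lambda)_+$. For $\lambda\le\theta$ we have
\[
g(\lambda)\le g(\theta)+\theta-\lambda=(1+\eps)\theta-\lambda=f(\lambda).
\]
The function $g$ is convex, and $f$ is linear on each interval $[2^k\theta,2^{k+1}\theta]$. So it remains to check the points $\lambda=2^k\theta$ with $k\ge1$.

Let $d\ge3$. By Jensen's inequality, adding an independent variable of mean zero cannot decrease the expected positive part. Hence
\[
g\Bigl(\frac{d-1}2\Bigr)\ge g_2(1)=\frac16\ge\eps\,\frac{d-1}2 .
\]
It follows that $2\theta\ge d-1$, and $g$ vanishes at all the remaining points.

Let $d=2$. Then $g(\lambda)=(1-\lambda)_+^2/2$ and $\theta=(3-\sqrt5)/2$. Since $4\theta>1$, only $\lambda=2\theta$ needs checking. There $g(2\theta)=(\sqrt5-2)^2/2<0.03$, while $f(2\theta)=\theta\,\E(V-2)_+=\theta/4>0.09$. \qed
\end{proof}

\subsection{The Routing Scheme}

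We follow Valiant's idea \cite{valiant} of spreading the pebbles evenly over intermediate destinations. We spread them with the rotation produced by alternating the two matchings of a path, as in odd-even transposition sort.

On the path $0,1,\dots,n-1$, apply the matching $\{01,23,\dots\}$ and then the matching $\{12,34,\dots\}$. The effect is the $n$-cycle
\[
0\to2\to4\to\dots\to n-2\to n-1\to n-3\to\dots\to1\to0,
\]
and the opposite order gives its inverse. Label the path by $\Z_n$ along this cycle, and use these labels for the first $d-1$ coordinates of $Q$. A cell is then $x=(x',x_d)$ with $x'\in\Z_n^{d-1}$. For $v\in\Z_n^{d-1}$, the \textit{shift} $(x',x_d)\mapsto(x'+v,x_d)$ is effected by a job that avoids axis $d$. Its length is $\sum_i2\|v_i\|$, where $\|v_i\|\le n/2$ is the cyclic distance from $v_i$ to $0$. For uniformly random $v$, this length divided by $n$ is at most $d-1$, and it can be coupled with $S_{d-1}$ so that the two differ by $O(1/n)$.

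\begin{proof}[of the upper bound in Theorem \ref{thm:two}]
Let $\pi$ be any permutation. First deliver the pebbles destined for the levels $0,\dots,b-1$. By Lemma \ref{lem:few} this takes $O(n^d+m)=o(L)$ steps. The other pebbles now split into $M$ transversals, where $M$ is the size of a cell. The \textit{type} of a transversal is the permutation of $Q$ that sends the cell of each of its pebbles to that pebble's destination cell.

A \textit{group} is a union of $n^{d-1}u$ transversals of one type. There are $(n^d)!$ types, and
\[
M-Ju\ \ge\ (h/2^K)^d\ =\ uW2^{-dK}\ \ge\ (n^d)!\,n^{d-1}u .
\]
So by the pigeonhole principle we can remove $J/n^{d-1}$ groups one after another. This leaves $M-Ju$ transversals, which is exactly the number of vertices of height at least $K$ in a cell. Move the leftover transversals to these vertices by a local permutation. The levels of height at least $K$ form a copy of $\triangle'_{m-K,d}$. By (F2) we can route the leftover pebbles to their destination cells within this copy, fixing the levels $0,\dots,b-1$. The two operations take $O(h+L/2^K)$ steps.

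The groups are routed in three stages. In each stage every group is divided into $n^{d-1}$ bundles, giving $J$ bundles in all, and their jobs are executed by Lemma \ref{lem:sched}. We describe the stages for one group, of type $\sigma$.

\textit{Stage 1.} Divide the group into bundles indexed by $v\in\Z_n^{d-1}$, and shift bundle $v$ by $v$. For each cell $x$ and each $z\in\Z_n^{d-1}$, exactly $u$ of the group's pebbles from $x$ are now in cell $(z,x_d)$. Call them the \textit{parcel} $(x,z)$.

\textit{Stage 2.} We move parcel $(x,z)$ to cell $(z,y_d)$, where $y=\sigma(x)$. Fix $z$, and consider the line of $Q$ formed by the cells $(z,\cdot)$. Each of its cells holds $n^{d-1}$ parcels. Since $\sigma$ is a bijection, each is also the target of $n^{d-1}$ parcels. By (F3), the parcels on this line split into $n^{d-1}$ classes, each of which requires a permutation of the line. Combining one class from every line gives a bundle, and we obtain $n^{d-1}$ bundles in this way. By (F1) each has a job of length $n$ along axis $d$. These jobs avoid axis $1$.

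\textit{Stage 3.} Parcel $(x,z)$ now needs the shift by $y'-z$ to reach $y=\sigma(x)$. For each $v$, the cell $(z,y_d)$ contains exactly one parcel that needs the shift by $v$, namely the one with $\sigma(x)=(z+v,y_d)$. So the parcels that need this shift form a bundle, and we shift it by $v$.

Every pebble of the cells is now in its destination cell, and a local permutation completes the routing.

It remains to choose the parameters. Fix $0<\eta<1/2$. Take $(P,\tau)=(S_{d-1},\theta_d)$ for stages 1 and 3, and $(P,\tau)=(1,1/(1+\eps))$ for stage 2. Put $t=\tau+\eta$. By Lemma \ref{lem:compare}, for all $\lambda\in[0,d]$,
\[
\E(tV-\lambda)_+-\E(P-\lambda)_+\ \ge\ \eta\Pr(\tau V\ge d)\ >\ 0 .
\]
Divide both sides of (\ref{eq:maj}) by $J$. The right side is then independent of $n$ and $W$. As $K\to\infty$ it tends to $\E(tV-\lambda)_+$ uniformly in $\lambda\ge0$, because $V$ has finite mean. The left side is independent of $K$ and $W$, since in stages 1 and 3 every shift occurs equally often. As $n\to\infty$ it tends to $\E(P-\lambda)_+$ uniformly in $\lambda$, and it vanishes for $\lambda\ge d$. Hence (\ref{eq:maj}) holds in all three stages whenever $K$ and $n$ are sufficiently large.

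Choose such a $K$ with $2^{-K}\le\eta$, then $r\ge2^K/\eta$, then such an $n$ with $r/n\le\eta$, and finally $W$. None of these choices depends on $m$ or $\pi$. The total number of steps is at most
\[
\frac{\beta_d+3\eta}{1-\eta}\,L+O\!\left(rh+\frac L{2^K}\right)+o(L)=\bigl(\beta_d+O(\eta)+o(1)\bigr)L .
\]
Since $\eta$ can be arbitrarily small, the theorem follows. \qed
\end{proof}

\end{document}
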